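# Limits of Separation Between Distributed Observers and Sliding Mode Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao and Yin showed that channel-wise unit-vector controllers can be designed separately from a distributed observer. This paper determines how far that principle extends. We consider linear systems with matched unknown inputs in every channel, and first-order sliding mode laws with a stabilizing linear part, a bounded switching term, and stable sliding dynamics. A law is separable if the state converges whenever the estimation errors at all controller nodes vanish and the unknown input asymptotically respects its bound. For the standard decoupling relay law, separability is equivalent to an explicit diagonal dominance inequality. Suitable gains exist exactly when a coupling matrix can be chosen with spectral radius below one. Changing the observer does not help, provided that its nodes exchange only state estimates, know only their own inputs, and converge on all bounded Lipschitz plant motions. For a nonseparable law and any such observer, sensor, link, and input noise of arbitrarily small asymptotic size can cause a control error of fixed size. For the observer of Cao and Yin, a three-state example fails from almost every initial state without any noise.

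**Index Terms:** Distributed control, distributed state estimation, separation principle, sliding mode, fundamental limitations.

## I. Introduction

### A. Separation Principle in Sliding Mode Control

A sliding mode controller is commonly designed for the true state and then driven by an observer. To recall why this works, take the system

$$\dot x=Ax+B(u+v),\tag{1}$$

with state $x\in\mathbb R^n$, control input $u\in\mathbb R^m$, and unknown input $v\in\mathbb R^m$. Choose $\sigma=Sx\in\mathbb R^m$ so that $M=(SB)^{-1}$ exists and the motion on $\sigma=0$ is stable. The standard decoupling relay law [2], [3] is

$$u=-M\big(SAx+\alpha\sigma+\operatorname{diag}(\beta)\operatorname{sgn}\sigma\big),\qquad \alpha>0,\ \beta_j>0.\tag{2}$$

With $\omega=SBv$, it produces the scalar equations

$$\dot\sigma_j=-\alpha\sigma_j-\beta_j\operatorname{sgn}\sigma_j+\omega_j.\tag{3}$$

The state converges if $|\omega_j|\le\bar\omega_j\le\beta_j$. It still converges when (2) is evaluated at an estimate with vanishing error, because a sign can be wrong only when the corresponding $\sigma_j$ is already small.

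### B. Distributed Implementation Problem

Now divide the inputs among several controller nodes, each of which evaluates its rows of (2) at its own estimate. The decoupling in (3) requires all nodes to use the same value of $\operatorname{sgn}\sigma_j$. Near $\sigma_j=0$, two very accurate estimates can give opposite signs. The resulting input error is of order $\beta_j$, and it acts on the other switching functions, which need not be small. For example, if each of two vehicles believes that it is slightly behind the other, both apply full forward effort.

### C. Existing Results

*1) Distributed observer-based control.* Distributed observers are combined with linear feedback in [4], [5]. Savas *et al.* [6] compute sets of linear gains that can be used without redesigning the estimator. The closest work is that of Cao and Yin [1]. Their adaptive observer serves every stabilizing linear gain. It also serves sliding mode laws in which each node switches on its own block of $B^\top Px$, where $P$ is a Lyapunov matrix [1, Theorem 5]. Later work gives a geometric design of distributed unknown input observers [7] and a fixed linear observer for a compact family of linear gains [8]. These papers do not characterize the discontinuous laws that can be used.

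*2) Discontinuous feedback.* The link between measurement errors and convexified dynamics is due to Hermes [9] and Hájek [10]; see also [11]. Convexifying different discontinuous terms independently goes back to Aizerman and Pyatnitskii [12], [13, §4]. Theorem 1 below is an adaptation of these ideas. Diagonal dominance of $SB$ is a classical sufficient condition for sliding under componentwise relays [2], [14]. The condition found here concerns $(SB)^{-1}$, applies to a loop that is already decoupled, and is also necessary.

*3) Inconsistent local information.* Mismatched measurements are known to make formations drift [15]. The proof of Theorem 4 joins runs that are each consistent from the viewpoint of one node, a device borrowed from distributed computing [16].

### D. Remaining Questions

The sliding mode result of [1] leaves three questions open:

- Is its channel-wise structure essential?
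- If several nodes switch on the same function, how much extra gain is needed?
- Could a better observer remove any such restriction?

### E. Main Results

Under the assumptions of Section II-D, we answer these questions as follows.

Theorem 1 characterizes separability by a differential inclusion. Theorem 2 treats homogeneous switching terms that work in the centralized loop. Those separable for every plant are exactly the ones continuous away from $\sigma=0$.

Theorem 3 shows that the centralized condition $\beta\ge\bar\omega$ for (2) must be replaced by

$$\beta-\bar\omega\ge|D|(\beta+\bar\omega).$$

Here $D$ is the normalized off-diagonal part of $M$ for some assignment of switching functions to nodes. No extra gain is needed only when each node has its own switching functions, as in [1]. In high dimension, $M$ can be arbitrarily close to the identity while no gains work.

Theorem 4 extends the obstruction, under asymptotically small noise, to every exact estimate-exchanging network as defined in Section II-C. Theorem 5 exhibits it without noise for the observer of [1].

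## II. Preliminaries

### A. Notation

The symbol $\|\cdot\|$ is the Euclidean or induced norm, and $\rho(\cdot)$ is the spectral radius. Absolute values and inequalities of vectors and matrices are entrywise. The operator $\operatorname{col}$ stacks its arguments. We set $\operatorname{sgn}0=0$. The set-valued sign $\operatorname{Sgn}$ equals $[-1,1]$ at zero. The unit vector map is $h(\sigma)=\sigma/\|\sigma\|$, with $h(0)=0$. For a bounded measurable signal, write

$$\|g\|_a=\limsup_{t\to\infty}\|g(t)\|,\qquad \|g\|_w=\limsup_{t\to\infty}\ \sup_{0\le s\le1}\Big\|\int_t^{t+s}g\Big\|.$$

### B. Problem Formulation

Split $u=\operatorname{col}(u^i)$ and $B=[B^1\ \cdots\ B^{N_c}]$, with $u^i\in\mathbb R^{m_i}$. The corresponding row blocks of $K$, $M$, and $\kappa$ carry the same superscript. We study laws

$$u=Kx-\kappa(Sx).\tag{4}$$

Let $\mathcal C$ be the set of continuity points of $\kappa$. Let $\mathcal K(\sigma)$ be the convex hull of all limits of $\kappa$ along sequences in $\mathcal C$ that tend to $\sigma$. Denote its projection on block $i$ by $\mathcal K^i(\sigma)$. Controller node $i$ holds an estimate $\hat x_i=x+e_i$ and applies

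$$u^i\in K^i\hat x_i-\mathcal K^i(S\hat x_i).\tag{5}$$

Controllers that share an estimate count as one node. The nominal range of the unknown input is a set $\mathcal V$.

**Definition 1.** Law (4) is *separable* if every solution of (1), (5) tends to zero whenever $e_i$ and $v$ are bounded and measurable, all $e_i\to0$, and $\operatorname{dist}(v,\mathcal V)\to0$.

**Problem 1.** Characterize the separable laws.

**Problem 2.** Find all gains for which (2) is separable.

**Problem 3.** Decide whether an observer can compensate for a law that is not separable.

### C. Communication Links and Observer Networks

There are $N\ge N_c$ observer nodes. Node $i$ receives $y_i=C_ix+n_i$ and, from each neighbor $j$, the signal $\hat x_j+n_{ij}$. The signals $n_i$ and $n_{ij}$ are noises. If $i\le N_c$, the node also exchanges $\hat x_i$ and $u^i$ with controller node $i$, without noise.

A node may be *any* relation among the signals it receives and its output $\hat x_i$. Thus it may be nonlinear, time-varying, of any order, and designed with full knowledge of (4).

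A *motion* is a bounded Lipschitz function $\chi:[0,\infty)\to\mathbb R^n$ with $\dot\chi-A\chi\in\operatorname{Im}B$ almost everywhere.

**Definition 2.** A network is *exact* if, for every motion $\chi$, the noise-free node relations with $x=\chi$, together with (5), have a bounded measurable solution such that $\hat x_i-\chi\to0$ for all $i$.

Our main example is the observer of [1]. For system (1), it reads

$$\begin{aligned}
\dot z_i&=\bar E_iz_i+\bar F_iy_i+(I-T_{id}G_iC_i)B^iu^i-T_{iu}\big(\gamma_i\varepsilon_{iu}+\gamma_{is}h(\varepsilon_{iu})\big),\\
\hat x_i&=z_i+T_{id}G_iy_i,\qquad \varepsilon_{iu}=T_{iu}^\top\textstyle\sum_ja_{ij}(\hat x_i-\hat x_j),\\
\dot\gamma_i&=\phi_i\|\varepsilon_{iu}\|^2,\qquad \dot\gamma_{is}=\phi_{is}\|\varepsilon_{iu}\|,\qquad z_i(0)=0.
\end{aligned}\tag{6}$$

Solutions are understood in Filippov's sense, and the input term is absent for $i>N_c$. The $a_{ij}$ are edge weights, and the step sizes and initial gains are positive. Further, $[T_{id}\ T_{iu}]$ is orthogonal,

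$$\bar E_i=T_{id}E_iT_{id}^\top+T_{iu}T_{iu}^\top A,\qquad \bar F_i=T_{id}F_i+T_{iu}T_{iu}^\top AT_{id}G_i,$$

and $T_{id}$ has the largest rank for which

$$G_iC_iB=T_{id}^\top B,\qquad E_iT_{id}^\top+(G_iC_i-T_{id}^\top)A+(F_i-E_iG_i)C_i=0.\tag{7}$$

In (7), either $E_i$ is Hurwitz, or $E_i=F_i=0$ and $G_iC_i=T_{id}^\top$.

### D. Main Assumptions

The following assumptions hold throughout. Put $A_K=A+BK$ and $\Pi=I-BMS$.

**Assumption 1.** The matrix $SB$ is invertible, and the restriction of $\Pi A$ to $\ker S$ is Hurwitz.

**Assumption 2.** The matrix $A_K$ is Hurwitz.

**Assumption 3.** The map $\kappa$ is bounded and Borel measurable, $\mathcal C$ is dense, and $\kappa(\sigma)\in\mathcal K(\sigma)$ for all $\sigma$.

**Assumption 4.** The set $\mathcal V$ is compact and convex, with zero in its interior.

By Assumption 3, $\mathcal K$ is upper semicontinuous with nonempty compact convex values, and it is a singleton on $\mathcal C$. For $K=-M(SA+\alpha S)$, Assumption 2 follows from Assumption 1, since $SA_K=-\alpha S$ and $A_K=\Pi A$ on $\ker S$.

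### E. Supporting Lemmas

Define the *split inclusion*

$$\dot x\in A_Kx-B\mathcal K^\times(Sx)+B\mathcal V,\qquad \mathcal K^\times=\mathcal K^1\times\cdots\times\mathcal K^{N_c}.\tag{8}$$

**Lemma 1** [13, §7]. Let $F$ be upper semicontinuous with nonempty compact convex values, and let $\mathbb B$ be the unit ball. Suppose that $\dot x^k\in F(x^k+\delta_k\mathbb B)+\delta_k\mathbb B$ with $\delta_k\to0$. Then every locally uniform limit of the $x^k$ solves $\dot x\in F(x)$.

**Lemma 2.** Suppose that the graph is undirected and connected and that $\sum_i\operatorname{Im}T_{id}=\mathbb R^n$, as in [1]. Then network (6) is exact. In its noise-free closed loop with (1), (5) and bounded $v$, all solutions are global and all $e_i\to0$. The latter holds whichever observer node each controller reads.

**Lemma 3.** There is a constant $c_0$ such that $\dot z=A_Kz+Bg$ implies $\|z\|_a\le c_0\|g\|_w$ for all bounded measurable $g$.

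**Lemma 4.** For $R,\delta>0$, there is a finite set $\Xi\subset\mathcal C$ with the following property. On a bounded interval $I$, suppose that $\|\sigma(t)\|\le R$, $\|\sigma(t)-\sigma_0\|\le r$, and $w^i(t)\in\mathcal K^i(\sigma(t))$ is measurable. Then some step function $\xi:I\to\Xi$, with at most $|\Xi|$ pieces, satisfies

$$\|\xi(t)-\sigma_0\|\le r+\delta,\qquad \Big\|\int_I\big(\kappa^i(\xi)-w^i\big)\Big\|\le\delta|I|.$$

**Lemma 5.** Let $\sigma_0\ne0$. If an interior point $w$ of $\mathcal V$ belongs to $\mathcal K^\times(\tau\sigma_0)$ for all $\tau>0$, then (8) has a nonzero equilibrium.

Lemmas 2–5 are proved in Section VII-A.

## III. Characterization of Separable Laws

### A. Theoretical Results

**Theorem 1.** Under Assumptions 1–4, the following are equivalent.

1. Law (4) is separable.
2. Inclusion (8) has no nonzero solution that is bounded on $\mathbb R$.
3. For each $c>0$ there is $\epsilon>0$ such that every solution of (1), (5) with $\max_i\|e_i\|_a\le\epsilon$ and $\|\operatorname{dist}(v,\mathcal V)\|_a\le\epsilon$ satisfies $\|x\|_a\le c$.

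The proof is in Section VII-B.

**Remark 1.** By Lemma 2, observer (6) works with every separable law. The law of [1, Theorem 5] has $S=B^\top P$ and $\kappa^i(\sigma)=\beta^ih(\sigma^i)$. For it, $\mathcal K^\times=\mathcal K$, so splitting adds no solutions to the centralized inclusion.

### B. Application to Homogeneous Reaching Laws

Let $\varphi:\mathbb R^m\to\mathbb R^m$ satisfy Assumption 3, with convexification $\Phi$, and let $\varphi(\tau\sigma)=\varphi(\sigma)$ for $\tau>0$. Let $\Omega$ satisfy Assumption 4. For $\alpha>0$, consider

$$u=-M\big(SAx+\alpha\sigma+\varphi(\sigma)\big),\qquad \mathcal V=M\Omega.\tag{9}$$

**Theorem 2.** Suppose that $\sigma\equiv0$ solves $\dot\sigma\in-\alpha\sigma-\Phi(\sigma)+\Omega$ and is its only solution bounded on $\mathbb R$. Fix $N_c\ge2$ and the block sizes. Then (9) is separable for every $(A,B,S)$ satisfying Assumption 1 if and only if $\varphi$ is continuous on $\mathbb R^m\setminus\{0\}$.

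The proof is in Section VII-C. Thus the unit vector can always be split among nodes, whereas any jump away from $\sigma=0$ causes failure for some input matrix.

## IV. Exact Gain Condition for Relay Control

### A. Theoretical Results

An *assignment* is a partition $J_1,\dots,J_{N_c}$ of $\{1,\dots,m\}$ such that the columns $J_i$ of $M^i$ form an invertible square matrix $M^i_{J_i}$. Its *coupling matrix* $D$ is defined by letting the rows $J_i$ of $I+D$ be $(M^i_{J_i})^{-1}M^i$. Hence $D_{jk}=0$ when $j$ and $k$ lie in the same block, and

$$M^i\eta=0\iff \eta_j=-(D\eta)_j\ \text{ for all }j\in J_i.\tag{10}$$

For scalar channels and $J_i=\{i\}$, the off-diagonal entries are $D_{ik}=M_{ik}/M_{ii}$.

**Theorem 3.** Let Assumption 1 hold, and let $\mathcal V=\{M\omega:|\omega|\le\bar\omega\}$ with $\bar\omega>0$. Law (2) is separable if and only if some assignment satisfies

$$\beta-\bar\omega\ \ge\ |D|(\beta+\bar\omega).\tag{11}$$

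In particular, separable gains exist if and only if some assignment has $\rho(|D|)<1$. For such an assignment, the entrywise least solution of (11) is

$$\beta^*=(I-|D|)^{-1}(I+|D|)\,\bar\omega.\tag{12}$$

The centralized gain $\beta=\bar\omega$ is separable if and only if some assignment has $D=0$.

The proof is in Section VII-D.

### B. Examples

*Two scalar channels.* Let

$$M=\begin{bmatrix}1&\theta\\-\theta&1\end{bmatrix},\qquad 0\le\theta\le1,\qquad \bar\omega=(1,1).$$

The natural assignment has $\rho(|D|)=\theta$. The other one, available for $\theta>0$, has $\rho(|D|)=1/\theta$. For $\theta<1$, the least gains are therefore

$$\beta_1^*=\beta_2^*=\frac{1+\theta}{1-\theta}.$$

At $\theta=1$ no gains work, although $M$ has condition number one. Raising a gain can also destroy separability. For $\theta=1/2$, the pair $(3,3)$ satisfies (11), but $(4,3)$ does not.

*Many nearly decoupled scalar channels.* If $\|M-I\|<1/\sqrt m$, each row of $M-I$ has absolute sum below one. Then $M$ is strictly diagonally dominant, and separable gains exist.

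This radius is asymptotically sharp. Let $m\ge8$ be a power of two, let $H$ be the Sylvester–Hadamard matrix, and set $M=I+H/(m-2)$. Then

$$\|M-I\|=\frac{\sqrt m}{m-2}<1.$$

No entry of $|M|$ exceeds the sum of the others in its row. For every assignment, all row sums of $|D|$ are thus at least one, so $\rho(|D|)\ge1$. No gains work, however small $\bar\omega>0$ is.

## V. Limits of Observer Design

### A. Theoretical Results

Definition 1 allows arbitrary vanishing errors. An observer might be designed to avoid the harmful ones, for instance through finite-time agreement or a decaying dither. The next theorem shows that no exact network can do this robustly.

**Theorem 4.** Let Assumptions 1–4 hold, and suppose that (4) is not separable. Then there is $c>0$, independent of the observer, with the following property. For every exact network, every $\epsilon>0$, and every $x(0)$, there are bounded noises, a bounded unknown input, and a closed-loop solution such that

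$$\|n_i\|_a,\quad \|n_{ij}\|_a,\quad \|\operatorname{dist}(v,\mathcal V)\|_a,\quad \|e_i\|_a\ \le\ \epsilon\qquad\text{for all }i,j,$$

but $\|x\|_a\ge c$.

The proof is in Section VII-E.

**Remark 2.** By Theorem 1, this conclusion is false for every separable law, so the boundary is exact. Noise cannot be omitted from a statement about all networks, since $C_i=I$ and $\hat x_i=y_i$ would then reproduce state feedback. The theorem bounds the asymptotic size of the noise, not its transient. It does not cover networks that also transmit switching decisions or remote control inputs.

### B. Example Without Noise

For observer (6), neither noise nor an unknown input is needed. Let $x=(p_1,p_2,p_3)$ and $v=0$, with

$$\dot p_1=u^1,\quad \dot p_2=u^2,\quad \dot p_3=-p_3,\qquad \sigma_1=\frac{p_1-p_2}2+p_3,\quad \sigma_2=\frac{p_1+p_2}2.$$

For $\alpha=1$, law (2) becomes

$$\begin{aligned}u^1&=-p_1-\beta_1\operatorname{sgn}\sigma_1-\beta_2\operatorname{sgn}\sigma_2,\\ u^2&=-p_2+\beta_1\operatorname{sgn}\sigma_1-\beta_2\operatorname{sgn}\sigma_2.\end{aligned}\tag{13}$$

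Two linked observer nodes use

$$C_1=\begin{bmatrix}1/\sqrt2&-1/\sqrt2&0\\0&0&1\end{bmatrix},\qquad C_2=\begin{bmatrix}1&0&0\\0&1&0\end{bmatrix}.$$

Equations (7) hold with

$$(T_{1d},E_1,F_1,G_1)=(C_1^\top,0,0,I_2),\qquad (T_{2d},E_2,F_2,G_2)=(I_3,-I_3,0,C_2^\top).$$

Both ranks are maximal, the first because $(C_1,A)$ is not detectable. The hypotheses of Lemma 2 hold.

**Theorem 5.** In this example, let $\beta_1>\beta_2>0$, and let controller $i$ evaluate (13) at $\hat x_i$. For every positive tuning of (6) and every solution with $p_3(0)\ne0$, both estimation errors tend to zero, but

$$\liminf_{t\to\infty}|p_i(t)|\ge\beta_1-\beta_2,\qquad i=1,2.$$

If both controllers instead read the same observer node, then $x\to0$.

The proof is in Section VII-F.

## VI. Conclusion

For first-order sliding mode laws under Assumptions 1–4, the separation principle of Cao and Yin extends to every law whose split inclusion has no nonzero bounded solution on $\mathbb R$. No exact estimate-exchanging network extends it further in the presence of small noise. For decoupling relay control, the boundary is inequality (11), and (12) gives the gain needed to meet it. It remains to determine how much communication of switching decisions would recover the centralized gain.

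## VII. Appendix

### A. Proofs of Lemmas 2–5

*Lemma 2.* We adapt the Lyapunov argument for [1, Theorem 3]. Put $e=\operatorname{col}(e_i)$, $\varepsilon_d=\operatorname{col}(T_{id}^\top e_i)$, and $\varepsilon_u=\operatorname{col}(\varepsilon_{iu})$. The proof of [1, Theorem 1] establishes three facts without using any input bound. The signal $\varepsilon_d$ decays exponentially, $e$ is a linear function of $(\varepsilon_d,\varepsilon_u)$, and

$$Q^{-1}\dot\varepsilon_u=A_1\varepsilon_d+A_2\varepsilon_u-f-\operatorname{col}\big(\gamma_i\varepsilon_{iu}+\gamma_{is}h(\varepsilon_{iu})\big).$$

Here $A_1,A_2,Q$ are constant, $Q$ is positive definite, and $f=\operatorname{col}\big(T_{iu}^\top(B(u+v)-B^iu^i)\big)$.

Let $\dot\psi=A_K\psi+B\operatorname{col}(K^ie_{i'})$ with $\psi(0)=0$, where controller $i$ reads node $i'$. In closed loop, $x-\psi$ solves a stable linear system with bounded forcing. For an imposed motion, $x$ and $B(u+v)=\dot x-Ax$ are bounded. In both cases,

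$$\|f\|\le c_1(1+\|\psi\|+\|e\|)$$

for some constant $c_1$. Local solutions exist because the set-valued terms are upper semicontinuous with compact convex values [13, §7].

Let $A_K^\top P+PA_K=-2I$, and for $g>0$ define

$$V=\psi^\top P\psi+\tfrac12\varepsilon_u^\top Q^{-1}\varepsilon_u+\sum_i\frac{(\gamma_i-g)^2}{2\phi_i}+\sum_i\frac{(\gamma_{is}-g)^2}{2\phi_{is}}.$$

Young's inequality and $\sum_i\|\varepsilon_{iu}\|\ge\|\varepsilon_u\|$ give

$$\dot V\le-\|\psi\|^2+(c_2-g)\big(\|\varepsilon_u\|^2+\|\varepsilon_u\|\big)+c_2\|\varepsilon_d\|^2,$$

where $c_2$ is independent of $g$. Take $g=c_2+1$. Then $V$ is bounded, so solutions are bounded and global. Also, $\varepsilon_u$ is square integrable and has a bounded derivative. Barbalat's lemma gives $\varepsilon_u\to0$, and hence $e\to0$. ∎

*Lemma 3.* With $G_t(s)=\int_t^{t+s}g$, integration by parts gives

$$z(t+1)=e^{A_K}z(t)+BG_t(1)+\int_0^1A_Ke^{A_K(1-s)}BG_t(s)\,ds.$$

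Iterate this identity and use the summability of $\|e^{kA_K}\|$ over $k\ge0$. ∎

*Lemma 4.* The set $\{(\sigma,\kappa(\sigma)):\sigma\in\mathcal C,\ \|\sigma\|\le R+1\}$ is bounded. Choose a finite $\Xi\subset\mathcal C$ such that every point of its closure is within $\delta$ of some $(\xi,\kappa(\xi))$ with $\xi\in\Xi$. By the definition of $\mathcal K$, each $w^i(t)$ is within $\delta$ of the convex hull of

$$\{\kappa^i(\xi):\xi\in\Xi,\ \|\xi-\sigma_0\|\le r+\delta\}.$$

The mean of $w^i$ over $I$ is therefore within $\delta$ of a convex combination of these values. Divide $I$ in proportion to the weights of that combination. ∎

*Lemma 5.* Since $\Pi A$ is invertible on $\ker S=\operatorname{Im}\Pi$, there is $x_0\in BM\sigma_0+\ker S$ with $\Pi Ax_0=0$. Then $Sx_0=\sigma_0$, and $A_Kx_0=Br$ for some $r$. For small $\tau>0$, we have $w-\tau r\in\mathcal V$. This input makes $\tau x_0$ an equilibrium of (8). ∎

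### B. Proof of Theorem 1

Statement 3 clearly implies statement 1.

*Statement 2 implies statement 3.* Suppose not. Then there are $c>0$ and solutions $x^k$ that satisfy the bounds in statement 3 with $\epsilon=1/k$, while $\|x^k\|_a>c$. Since $A_K$ is Hurwitz, $\|x^k\|_a<R$ for some $R$ independent of $k$.

Choose $t_k\ge k$ with $\|x^k(t_k)\|>c$. Take it so large that, on $[t_k-k,\infty)$, we have $\|x^k\|\le R$, and the errors and $\operatorname{dist}(v,\mathcal V)$ are at most $2/k$. The shifts $x^k(t_k+\cdot)$ are uniformly bounded and uniformly Lipschitz on $[-k,\infty)$. By the Arzelà–Ascoli theorem and Lemma 1, a subsequence converges to a solution of (8) bounded on $\mathbb R$. Its norm at time zero is at least $c$, contradicting statement 2.

*Statement 1 implies statement 2.* Suppose that $\bar x$ solves (8), is bounded on $\mathbb R$, and has $\bar x(0)\ne0$.

*Step 1: A reference that does not converge.* We construct bounded measurable signals, with $x^*$ Lipschitz, such that

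$$\begin{gathered}\dot x^*=A_Kx^*+B(v^*-w),\qquad v^*\in\mathcal V,\qquad w\in\mathcal K^\times(S\tilde x),\\ \tilde x-x^*\to0,\qquad \|x^*\|_a>0.\end{gathered}\tag{14}$$

Every solution of (8) has measurable inputs $w,v^*$, by measurable selection. If some solution does not tend to zero as $t\to\infty$, take it as both $x^*$ and $\tilde x$.

Otherwise, $\bar x(t)\to0$ as $t\to\infty$. Also $\liminf_{t\to-\infty}\|\bar x(t)\|=0$, because otherwise a limit of the shifts $\bar x(\cdot-k)$ would be a solution bounded away from zero. Choose $t_k^-\le-1$ and $t_k^+\ge1$ with $\bar x(t_k^\pm)\to0$. Concatenate the restrictions of $\bar x$ and its inputs to the intervals $[t_k^-,t_k^+]$. This defines $\tilde x,w,v^*$.

Let $x^*$ solve the differential equation in (14). The difference $x^*-\tilde x$ obeys $\dot z=A_Kz$ between jumps. The jumps are at least two time units apart and tend to zero. Thus $x^*-\tilde x\to0$, and $\|x^*\|_a\ge\|\bar x(0)\|$.

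*Step 2: Realizing prescribed estimates.* Take any bounded measurable $\hat x_i$ and any measurable $\hat w^i\in\mathcal K^i(S\hat x_i)$. From any $x(0)$, define

$$\dot x=A_Kx+B(v^*-\hat w),\qquad u^i=K^i\hat x_i-\hat w^i,\qquad v=v^*-\operatorname{col}\big(K^i(\hat x_i-x)\big).\tag{15}$$

Substitution shows that these signals satisfy (1) and (5). Lemma 3 gives

$$\|x-x^*\|_a\le c_0\|\hat w-w\|_w.\tag{16}$$

*Step 3: Choosing the estimates.* Divide $[0,\infty)$ into consecutive intervals of lengths $1/k$, $k=1,2,\dots$. On the $k$th interval, apply Lemma 4 with $\delta=1/k$ and $\sigma=S\tilde x$. Take $\sigma_0$ to be the value of $Sx^*$ at the left endpoint. This yields $\mathcal C$-valued step functions $\xi_i$ with

$$\xi_i-Sx^*\to0,\qquad \|\kappa^i(\xi_i)-w^i\|_w=0.$$

In (15), use $\hat x_i=x^*+BM(\xi_i-Sx^*)$ and $\hat w^i=\kappa^i(\xi_i)$. By (16), $x-x^*\to0$. Hence $e_i\to0$ and $v-v^*\to0$, while $x$ does not tend to zero. The law is not separable. ∎

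### C. Proof of Theorem 2

*Sufficiency.* Let $x$ solve (8) and be bounded on $\mathbb R$. Where $\sigma\ne0$, the set $\mathcal K^\times(\sigma)$ is the singleton $\{M\varphi(\sigma)\}$, so $\sigma$ satisfies the centralized inclusion. Almost everywhere on $\{t:\sigma(t)=0\}$, we have $\dot\sigma=0\in-\Phi(0)+\Omega$. The hypothesis therefore gives $\sigma\equiv0$. Invertibility of $SB$ now implies $\dot x=A_Kx$, and boundedness on $\mathbb R$ forces $x\equiv0$. Theorem 1 applies.

*Necessity.* Suppose that $\varphi$ is discontinuous at $\sigma_0\ne0$. Since $\varphi$ is a selection of the upper semicontinuous map $\Phi$, the set $\Phi(\sigma_0)$ contains distinct points $k_1,k_2$. As $m\ge2$, some interior point $q$ of $\Omega$ lies off the line through them.

Take $A=0$ and $S=I$. Choose an invertible $B$ such that $k_1-q$ is a column of $B^1$ and $k_2-q$ is a column of $B^2$. Since $MB=I$,

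$$M^1q=M^1k_2,\qquad M^iq=M^ik_1\quad(i\ne1).$$

By homogeneity, $Mq\in\mathcal K^\times(\tau\sigma_0)$ for all $\tau>0$. Lemma 5 and Theorem 1 show that the law is not separable. ∎

### D. Proof of Theorem 3

*Sufficiency.* Along a solution of (8), for almost every $t$,

$$\dot\sigma=-\alpha\sigma-q+\omega,\qquad |\omega|\le\bar\omega,\qquad M^iq=M^is^{(i)},$$

where $s^{(i)}\in\mathbb R^m$ satisfies $s^{(i)}_k\in\beta_k\operatorname{Sgn}\sigma_k$. For almost every $t$, we also have $\dot\sigma_k=0$ whenever $\sigma_k=0$. Fix such a time and put

$$Y=\{k:\sigma_k\ne0\},\qquad \eta^{(i)}=s^{(i)}-q\in\ker M^i,\qquad d=\beta+\bar\omega.$$

For $k\notin Y$, we have $q_k=\omega_k$, so $|\eta^{(i)}_k|\le d_k$. For $k\in Y$, the number $\eta_k^{(i)}=\beta_k\operatorname{sgn}\sigma_k-q_k$ does not depend on $i$. Call it $\eta_k$.

Let $\lambda$ be the largest of $1$ and the ratios $|\eta_k|/d_k$, $k\in Y$. Then $|\eta^{(i)}|\le\lambda d$ for every $i$. For $j\in Y\cap J_i$, relations (10) and (11) give

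$$|\eta_j|=|(D\eta^{(i)})_j|\le\lambda(|D|d)_j\le\lambda(\beta_j-\bar\omega_j)<\lambda d_j.$$

No ratio attains $\lambda$, so $\lambda=1$ and $|\eta_j|\le\beta_j-\bar\omega_j$. For $j\in Y$, it follows that

$$\frac d{dt}|\sigma_j|\le-\alpha|\sigma_j|-\beta_j+|\eta_j|+\bar\omega_j\le-\alpha|\sigma_j|.$$

The outer inequality also holds for $j\notin Y$. Thus a solution bounded on $\mathbb R$ has $\sigma\equiv0$. Then $\dot x=A_Kx$, so $x\equiv0$. Theorem 1 gives separability.

*Necessity.* Define

$$\mathcal F_j=\{s:|s|\le\beta,\ s_j=\beta_j\},\qquad \mathcal Q_j=\bigcap_i\big(\mathcal F_j+\ker M^i\big).$$

On the positive $j$th coordinate axis, $\mathcal K=M\mathcal F_j$ and $\mathcal K^\times=M\mathcal Q_j$. By Lemma 5 and Theorem 1, separability implies that

$$\text{no }\mathcal Q_j\text{ contains a point }q\text{ with }|q|<\bar\omega.\tag{17}$$

*Step 1: Finding an assignment.* Since $0\notin\mathcal Q_j$, there is a node $i(j)$ with $0\notin M^{i(j)}\mathcal F_j$. Strict separation gives a vector $\ell^j$ in the row space of $M^{i(j)}$ whose inner product with every point of $\mathcal F_j$ is positive. That is,

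$$\ell^j_j\beta_j>\sum_{k\ne j}|\ell^j_k|\beta_k.\tag{18}$$

By strict diagonal dominance, $\ell^1,\dots,\ell^m$ are linearly independent. Hence $J_i=\{j:i(j)=i\}$ has at most $m_i$ elements. Since $\sum_im_i=m$, it has exactly $m_i$.

Let $\eta\in\ker M^i$ be nonzero. It is orthogonal to $\ell^j$ for $j\in J_i$. By (18), the maximum of $|\eta_k|/\beta_k$ cannot be attained in $J_i$. In particular, $\eta$ is not supported on $J_i$. Thus $M^i_{J_i}$ is invertible, and the partition is an assignment.

If $N_c=1$, then $D=0$. Otherwise, fix $j\in J_i$. For $k\notin J_i$, choose $\eta_k=\pm\beta_k$ so that $D_{jk}\eta_k=|D_{jk}|\beta_k$. Complete $\eta$ to a vector in $\ker M^i$ by (10). The preceding observation gives $(|D|\beta)_j=|\eta_j|<\beta_j$. In both cases, $|D|\beta<\beta$.

*Step 2: Deriving the margin.* Set

$$\vartheta=\min_j\frac{\beta_j-(|D|\beta)_j}{\bar\omega_j+(|D|\bar\omega)_j}>0.$$

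Inequality (11) says that $\vartheta\ge1$. Suppose that $\vartheta<1$. Let $j$ attain the minimum, and put $b=\vartheta\bar\omega$. Then

$$b+|D|(\beta+b)\le\beta,\quad\text{with equality in row }j.\tag{19}$$

Choose signs $\pi_k\in\{-1,1\}$ with $\pi_kD_{jk}=|D_{jk}|$ and $\pi_j=1$. Define

$$q_k=\pi_kb_k,\qquad \bar s_j=\beta_j,\qquad \bar s_k=-\pi_k\beta_k\quad(k\ne j).$$

For each node $i$, let

$$s^{(i)}_k=\begin{cases}\bar s_k,&k\notin J_i,\\ q_k+\big(D(q-\bar s)\big)_k,&k\in J_i.\end{cases}$$

The rows $J_i$ of $D$ vanish on the columns $J_i$, so (10) gives $s^{(i)}-q\in\ker M^i$. Inequality (19) gives $|s^{(i)}|\le\beta$. Finally, $s^{(i)}_j=\beta_j$. This holds by definition if $j\notin J_i$, and by the equality in (19) if $j\in J_i$.

Therefore $q\in\mathcal Q_j$. Since $|q|=b<\bar\omega$, this contradicts (17) and proves (11).

*The remaining claims.* Rewrite (11) as

$$(I-|D|)\beta\ge(I+|D|)\bar\omega.$$

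A positive solution satisfies $|D|\beta<\beta$, which forces $\rho(|D|)<1$. Conversely, if $\rho(|D|)<1$, then $(I-|D|)^{-1}=\sum_{k\ge0}|D|^k\ge I$. So (12) is positive and is the least solution. For $\beta=\bar\omega$, inequality (11) reads $|D|\bar\omega\le0$, which means $D=0$. ∎

### E. Proof of Theorem 4

By Theorem 1 and Step 1 of its proof, there is a reference (14). Put $c=\|x^*\|_a/2$ and fix $\delta\in(0,1)$. The constants in $O(\delta)$ below do not depend on $\delta$.

*Step 1: One motion for each controller node.* Apply Lemma 4 as in Section VII-B, but now on consecutive intervals of length $\delta$ and with the same $\delta$ throughout. We obtain step functions $\xi_i$ with values in a single finite set $\Xi\subset\mathcal C$, such that

$$\|\xi_i-Sx^*\|_a=O(\delta),\qquad \|\kappa^i(\xi_i)-w^i\|_w=O(\delta).$$

Let $\tau=\delta^2/|\Xi|$ and $\bar\xi_i(t)=\tau^{-1}\int_t^{t+\tau}\xi_i$. This function is bounded and Lipschitz. It equals $\xi_i$ except on a fraction at most $\delta$ of each interval. The difference $d_i=\bar\xi_i-Sx^*$ satisfies $\|d_i\|_a=O(\delta)$. Define

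$$\chi_i=x^*+BMd_i+\zeta_i,\qquad \dot\zeta_i=\Pi A(\zeta_i+BMd_i),\qquad \zeta_i(0)=0.$$

Then $\zeta_i\in\ker S$, $S\chi_i=\bar\xi_i$, and $\Pi(\dot\chi_i-A\chi_i)=0$. By Assumption 1, $\chi_i$ is a motion and $\|\chi_i-x^*\|_a=O(\delta)$. For $i>N_c$, put $\chi_i=\chi_1$.

*Step 2: One noise-free run for each node.* Exactness provides a run of the whole network on $\chi_i$. Denote its estimates by $\hat x_j^{[i]}$, so that $\hat x_j^{[i]}-\chi_i\to0$. Put $\hat x_i=\hat x_i^{[i]}$. For $i\le N_c$, write the input of controller $i$ in run $i$ as $K^i\hat x_i-\hat w^i$.

The map $\mathcal K$ is upper semicontinuous and is a singleton on the finite set $\Xi$. Hence $\hat w^i-\kappa^i(\xi_i)\to0$ along the times when $\bar\xi_i=\xi_i$. The remaining times contribute $O(\delta)$ to any integral over a window of length at most one. Thus $\|\hat w-w\|_w=O(\delta)$.

*Step 3: Joining the runs.* Define $x,u,v$ by (15), and set

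$$n_i=C_i(\chi_i-x),\qquad n_{ij}=\hat x_j^{[i]}-\hat x_j^{[j]}.$$

Node $i$ now receives exactly the signals that it received in run $i$. All node relations therefore hold, and we have a closed-loop solution.

By (16), $\|x-x^*\|_a=O(\delta)$. Every $\chi_i$ and every $\hat x_j^{[i]}$ is also asymptotically within $O(\delta)$ of $x^*$. Consequently $n_i$, $n_{ij}$, $e_i$, and $v-v^*$ are bounded and have asymptotic size $O(\delta)$. Meanwhile $\|x\|_a\ge2c-O(\delta)$. A sufficiently small $\delta$ gives the claim. ∎

### F. Proof of Theorem 5

Lemma 2 gives $e_i\to0$. From (6), $T_{1d}^\top z_1\equiv0$ and $z_2\equiv0$. Hence

$$\hat x_1=(p_1+\varepsilon,\ p_2+\varepsilon,\ p_3),\qquad \hat x_2=(p_1,\ p_2,\ 0)$$

for a scalar signal $\varepsilon\to0$. With $d=(p_1+p_3-p_2)/2$, the closed loop satisfies

$$\begin{aligned}
\tfrac{d}{dt}(p_1+p_3)&=-(p_1+p_3)-\varepsilon-\beta_1s_1-\beta_2r_1,& s_1&\in\operatorname{Sgn}(d+p_3/2),\\
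\dot p_2&=-p_2+\beta_1s_2-\beta_2r_2,& s_2&\in\operatorname{Sgn}(d-p_3/2),
\end{aligned}$$

where $|r_1|,|r_2|\le1$.

Suppose that $p_3(0)<0$, so that $p_3(t)<0$ for all $t$. If $p_1+p_3\le p_2$, then $d\le0$ and $s_1=-1$. If $p_2\le p_1+p_3$, then $d\ge0$ and $s_2=1$. Therefore $\mu=\min\{p_1+p_3,\ p_2\}$ satisfies

$$\dot\mu\ge-\mu+\beta_1-\beta_2-|\varepsilon|$$

almost everywhere. Since $\varepsilon$ and $p_3$ tend to zero, $\liminf_{t\to\infty}p_i(t)\ge\beta_1-\beta_2$ for $i=1,2$. The case $p_3(0)>0$ follows by changing all signs.

If both controllers read the same estimate, they form a single node. Lemma 2 and Theorem 3, with $N_c=1$ and $\bar\omega=\beta$, then give $x\to0$. ∎
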